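# Noisy Interactive Graph Search: A Short Proof of the Logarithmic Query Bound under Known Error Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactive graph search (IGS) locates a hidden node of a hierarchy by asking reachability questions. For noisy answers, Linghu, Cong, Feng, Chen, and Tang choose the question with the largest expected drop in entropy. Their main theorem bounds the expected number of questions on $n$ nodes by $O(\log n/\lambda)$, where $\lambda$ depends on the degree, the noise level, and the failure threshold. It assumes a target drawn from a known prior and independent errors with known rates other than $1/2$. Their analysis combines a spanning-tree lemma with a monotonicity study of a two-variable function. We prove the bound with one union bound, one use of concavity, and a telescoping sum, keeping the same formula for $\lambda$ and obtaining leading constant 1. In our statement, the degree bounds the out-degrees of the hierarchy, and the noise level is the error rate nearest to $1/2$. We show that the bound fails if these parameters are instead read literally from the original text.

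## 1 INTRODUCTION

Labeling an object with a concept from a large taxonomy is often done through a sequence of yes/no questions. Interactive graph search [15] models the taxonomy as a directed acyclic graph and the correct label as a hidden target node. A query names a node and asks whether it can reach the target. Human answers are costly and sometimes wrong, so each query should be informative. The following example shows where an informative query can be found.

**Example 1.** Let *Item* have children *Tool* and *Instrument*, and let *Instrument* have children *Violin* and *Flute*. In this order, the five nodes are the target with probabilities 0.05, 0.15, 0.20, 0.35, and 0.25. The lowest category that is more likely than not to contain the object is *Instrument*. As a label, it can be wrong in three ways: the object is not an instrument, it is a violin, or it is a flute. Each is the less likely outcome of a single query, and together they have probability 0.8. Hence one of these three queries has probability at least $0.8/3$ on both of its outcomes. □

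Tao et al. [15] study IGS with a perfect oracle, and Cong et al. [4] treat noise by Bayesian inference. Linghu et al. [12] select queries greedily by expected entropy reduction. Their main guarantee [12, Theorem 2] is an expected query complexity of $O(\log n/\lambda)$. To reach it, they expand the entropy reduction as a function of a query's probability mass and its error rate, and study its monotonicity in each variable. They then bound the mass from both sides using a spanning tree. The detailed proofs are in a technical report that we have not seen, so our comparisons refer to the derivation and lemmas printed in [12].

**Challenges.** A proof must (i) find a balanced query although categories may overlap, and (ii) turn balance into a common lower bound on information although error rates differ between nodes.

We keep the plan of [12], in which each round uses at least $\lambda$ of an entropy budget of $\log n$, and we simplify both steps. For (i), we apply the union bound of Example 1, a weighted form of the majority argument from exact learning [2, 8, 13]. It is unaffected by overlaps, so no spanning tree is needed. For (ii), we view the information as an increment of the binary entropy function, which reduces the two-variable analysis to concavity in one variable. Our contributions are as follows.

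- For a known prior and independent errors with known rates other than $1/2$, we give a short, self-contained proof that the greedy strategy makes at most $\log n/\lambda$ queries in expectation.
- We correct the definitions of two parameters in $\lambda$. In particular, the degree of an arbitrary spanning tree cannot replace the out-degree of the hierarchy. This distinction disappears on trees.

**Roadmap.** Section 2 fixes the model. Section 3 gives the strategy and the entire proof. Section 4 examines the two parameters. Sections 5 and 6 cover earlier work and estimated error rates, and Section 7 concludes.

## 2 PRELIMINARY

A hierarchy $H=G(V,E)$ is a directed acyclic graph on $n$ nodes with a root that reaches every node. We write $u\to v$ if $u$ reaches $v$, including when $u=v$. Each node has at most $d$ children, where $d\ge1$. Table 1 lists the main symbols.

**Table 1: Notations.**

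| Symbol | Meaning |
|---|---|
| $Z$, $p$ | the target and its current distribution |
| $d$ | upper bound on the out-degrees |
| $e_q$, $e^*$ | error rate of query $q$, and the noise level |
| $\epsilon$ | failure threshold, in $(0,1)$ |
| $Q$, $h$ | Shannon entropy, and the binary entropy function |
| $T$ | number of queries |

**Definition 1** (Noisy Search Model [4, 12]). The target $Z\in V$ is drawn from a known prior $p_0$. A query on $q$ asks whether $q\to Z$. Its answer is wrong with known probability $e_q$, whatever the target and the earlier answers are. Queries may be repeated. The noise level is
$$e^*=\max_{q\in V}\min\{e_q,1-e_q\},$$
and we assume $e^*<1/2$.

We use only elementary properties of entropy [5]. A distribution on $V$ has entropy between $0$ and $\log n$. For any answer $A$, expanding the joint entropy $Q(Z,A)$ in both orders gives
$$Q(Z)-Q(Z\mid A)=Q(A)-Q(A\mid Z).\tag{1}$$
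Finally, $h(y)=-y\log y-(1-y)\log(1-y)$ is concave, symmetric about $1/2$, and strictly increasing on $[0,1/2]$.

## 3 NOISY INTERACTIVE GRAPH SEARCH

We first recall the strategy of [12] and then bound its cost.

### 3.1 Greedy Querying Strategy

**Definition 2** (Uncertainty Decrement [12]). Let $Z$ have distribution $p$, and let $A$ be the answer to a query on $q$. The expected uncertainty decrement of $q$ is $\Delta Q(q)=Q(Z)-Q(Z\mid A)$.

> **Algorithm 1: Greedy Noisy Search** [12]
>
> 1. Set $p\leftarrow p_0$.
> 2. While $\max_v p(v)\le1-\epsilon$, query a node maximizing $\Delta Q(q)$ and replace $p$ by the posterior given the answer.
> 3. Return a node maximizing $p$.

Ties may be broken arbitrarily. The constant in the guarantee is
$$\lambda=h(e^*+s)-h(e^*),\qquad\text{where } s=(1-2e^*)\frac{\epsilon}{d+1}.\tag{2}$$
Here $e^*+s=(\epsilon-2e^*\epsilon+de^*+e^*)/(d+1)$ is the quantity $\omega$ of [12, Lemma 2], so the two formulas for $\lambda$ agree. Since $e^*<e^*+s<1/2$, we have $\lambda>0$.

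### 3.2 Theoretical Guarantees

For $Z$ distributed according to $p$, let
$$x_q=\min\{\Pr[q\to Z],\ \Pr[q\nrightarrow Z]\}.$$
This is the probability of the less likely truthful answer to $q$.

**Lemma 1.** If $\max_v p(v)\le1-\epsilon$, then some node $q$ has $x_q\ge\epsilon/(d+1)$.

*Proof.* Call $v$ heavy if $\Pr[v\to Z]>1/2$. The root is heavy and $H$ is acyclic, so some heavy node $u$ has no heavy child. If $Z\ne u$, then either $u$ does not reach $Z$ or a child of $u$ does. By the union bound,
$$\epsilon\le\Pr[Z\ne u]\le x_u+\sum_{c\text{ child of }u}x_c .$$
The right side has at most $d+1$ terms. □

**Lemma 2.** If $x_q\ge\epsilon/(d+1)$, then $\Delta Q(q)\ge\lambda$.

*Proof.* Negating the answer does not change $\Delta Q(q)$, so we may assume that its error rate is $e\le e^*$. The oracle reports the less likely truthful answer with probability $y=e+(1-2e)x_q$, and $e+s\le y\le1/2$. By (1),
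$$\Delta Q(q)=h(y)-h(e)\ \ge\ h(e+s)-h(e)\ \ge\ h(e^*+s)-h(e^*)=\lambda .$$
The first inequality holds because $h$ increases on $[0,1/2]$. The second holds because the increment of a concave function over an interval of length $s$ cannot grow as the interval moves right. □

**Theorem 1** (Query Complexity). In the model of Definition 1, on any hierarchy with out-degrees at most $d$, Algorithm 1 satisfies
$$\mathbb E[T]\le\frac{Q(p_0)}{\lambda}\le\frac{\log n}{\lambda}.$$
The expectation is over the target and the answers.

*Proof.* Let $p_t$ be the posterior after $\min\{t,T\}$ queries. If $T>t$, Lemmas 1 and 2 applied to $p_t$ show that the next greedy query lowers the entropy by at least $\lambda$ in conditional expectation. Otherwise $p_{t+1}=p_t$. Hence, for every $k$,
$$\lambda\sum_{t=0}^{k-1}\Pr[T>t]\le\sum_{t=0}^{k-1}\mathbb E\big[Q(p_t)-Q(p_{t+1})\big]\le Q(p_0).$$
As $k\to\infty$, the left side tends to $\lambda\,\mathbb E[T]$. □

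In particular, the search stops almost surely. By the stopping rule, its output is correct with probability greater than $1-\epsilon$. The next example shows that the short argument loses nothing in the per-round constant.

**Example 2.** Let the root have a single child $u$, and let $u$ have $d$ leaf children. Take $\epsilon\le1/2$. Give $u$ probability $1-\epsilon$ and every other node probability $\epsilon/(d+1)$, and let all error rates equal $e^*$. The search has not stopped. The root has decrement $0$, and every other node has $x_q=\epsilon/(d+1)$ and decrement exactly $\lambda$. □

## 4 PARAMETERS OF THE BOUND

Our definitions of $e^*$ and $d$ differ from the wording of [12]. This section explains why. The proof of Theorem 1 does not depend on it.

### 4.1 Noise Level

The text of [12] sets $e^*=\min_q|e_q-1/2|$, but then substitutes $e^*$ for an error rate. That substitution calls for the error rate nearest to $1/2$, as in Definition 1. Under the printed definition, an oracle with all $e_q=1/2$ would have $e^*=0$ and $\lambda>0$, although its answers never change the posterior.

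### 4.2 Degree

In [12], $d$ is the maximum degree of a spanning tree of $H$. If $H$ is a tree, this bounds the out-degrees, and Theorem 1 applies with that value.

A general hierarchy also has a spanning tree whose degree is a valid choice of $d$. Take a node of largest out-degree, make it the parent of all its children, and give each remaining non-root node any one of its parents. An arbitrary spanning tree, however, is not a valid choice.

**Proposition 1.** For infinitely many $n$, there are a hierarchy with a spanning tree of maximum degree 3 and a prior for which Algorithm 1 has $\mathbb E[T]\ge n/16$, with $\epsilon=1/2$ and all $e_q=1/4$.

*Proof.* Let $n=2N$, where $N$ is a multiple of 4. Take a directed path $u_1,\dots,u_N$ and attach a leaf $\ell_i$ to each $u_i$. This is the spanning tree. Add edges from $u_N$ to all the other leaves, and let the prior be uniform on the leaves. Every $u_i$ now reaches the target.

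Fix the coin flips that determine which rounds are answered wrongly, together with any randomness used to break ties. Consider a reference run with these coins, in which the truthful answer is taken to be yes at each $u_i$ and no at each leaf. This run does not depend on $Z$, and the real run agrees with it until $Z$ is queried.

If the real run returns $Z$ within $t$ queries, then $Z$ is among the first $t$ queries of the reference run or is its output. This has probability at most $(t+1)/N$. Conditional on $T\le t$, the output is correct with probability greater than $1/2$, so $\Pr[T\le t]\le2(t+1)/N$. Taking $t=N/4-1$ gives $\Pr[T\ge N/4]\ge1/2$, and hence $\mathbb E[T]\ge N/8$. □

In this family, both definitions of $e^*$ give $1/4$. Using the spanning-tree degree would make $\lambda$ a positive constant and predict $O(\log n)$ queries.

## 5 RELATED WORK

### 5.1 Interactive Graph Search

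IGS is due to Tao et al. [15], and the model with node-dependent error rates is due to Cong et al. [4]. The closest work is that of Linghu et al. [12]. Algorithm 1, the formula for $\lambda$, and the plan of bounding the per-round decrement are theirs. Our contribution is the shorter derivation and the corrections of Section 4.

### 5.2 Exact Learning

Moshkov [13] and Hegedüs [8] obtain balanced queries from a small set of queries whose majority answers leave at most one candidate. Bshouty and Makhoul [2, Lemmas 6 and 10] give a counting form of this argument and relate such sets to degrees in a Hasse diagram. Lemma 1 applies this idea to a probability distribution, with a node and its children as the set.

### 5.3 Entropy Methods for Noisy Search

Computing a query's information from the entropy of its answer is standard; see Jedynak et al. [9]. Ben-Or and Hassidim [1] and Lim and Auer [11] bound search costs by dividing total entropy by the gain per query. Dereniowski et al. [6] point out that this division needs justification. Our telescoping sum provides it and is the usual proof of the additive drift theorem [7, 10]. Chen et al. [3] analyze greedy information maximization for general noisy tests, and Naghshvar et al. [14] obtain query bounds for a different selection rule.

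## 6 DISCUSSION

**Approximate Selection.** Suppose the posterior is exact, but each query maximizes a score that is computed from the history and lies within $\gamma<\lambda/2$ of $\Delta Q$ at every node. The node of Lemma 1 has score at least $\lambda-\gamma$, so the selected node has true decrement at least $\lambda-2\gamma$. The same telescoping sum gives
$$\mathbb E[T]\le\frac{\log n}{\lambda-2\gamma}.$$

**Estimated Error Rates.** Linghu et al. also state an extension to error rates learned from $k$ interactions [12, Theorem 3]. Its bound is the expression above with $\gamma=2L\sqrt{\log k/k}$, where $L$ is a Lipschitz constant. That extension also relies on an external estimation guarantee, and its algorithm uses the estimates in the posterior update. We do not analyze either feature and do not claim that extension.

## 7 CONCLUSION

With a known prior and independent errors of known rates other than $1/2$, the logarithmic query bound for greedy noisy IGS follows from three short steps. A union bound finds a balanced query, concavity shows that it yields at least $\lambda$ information, and the total information available is at most $\log n$. The argument applies directly to every hierarchy with out-degrees at most $d$.
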